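# A Complexity Dichotomy for Caching on Stable Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allocating equal-sized contents to overlapping caches so as to maximize the hit rate is NP-hard, and the usual width parameters do not explain which networks make it so. We locate the boundary for every *stable* class of networks. These include all minor-closed classes and all classes defined by finitely many forbidden subgraphs. The boundary is given by a new parameter, the *defect*. If the defect is bounded on the class, the problem is solvable in randomized polynomial time for polynomially bounded integer demands, and has a randomized FPTAS for arbitrary demands. Otherwise, it is strongly NP-hard. The proof rests on a structure theorem: every network of large defect contains a large obstruction of one of five explicit types.

## 1 Introduction

Content delivery networks and wireless access networks fill their caches in advance, on the basis of predicted demand. The standard model (Shanmugam et al., 2013) is a bipartite graph between caches and users, and the goal is an allocation of maximum hit rate. The problem is NP-hard even for contents of equal size, a variant called HomNC. Demands and catalogs change often, while the graph is fixed by the deployment. One would therefore like to know which graphs make the problem easy, whatever the catalog, capacities, and demands.

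Only parts of the answer are known. Hierarchical placement reduces to minimum-cost flow (Korupolu et al., 2001). Dehghan et al. (2015) solved the case of two caches in a model containing HomNC, and conjectured tractability whenever there is no cycle of length $4j+2$. Ganian, Mc Inerney, and Tsigkari (2025) carried out the first parameterized study. They proved hardness already on subdivided stars, which rules out treewidth, treedepth, feedback edge number, and planarity as sources of tractability. They also gave an XP algorithm for the vertex cover number, which Pintér and Stangl (2026) improved to FPT. However, a network of bounded vertex cover number has bounded size once its twins are merged.

**Our Contributions.** We answer the question for all stable classes, in terms of the defect. Both notions are defined in Section 2. Stable classes cover every structural restriction considered by Ganian et al.

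**Theorem 1.** *Let $\mathcal G$ be a stable class of networks.*

1. *If $\mathcal G$ has bounded defect, then HomNC on $\mathcal G$ is solvable in randomized polynomial time for polynomially bounded integer demands, and has a randomized FPTAS for arbitrary demands.*
2. *Otherwise, HomNC on $\mathcal G$ is NP-hard, even for polynomially bounded integer demands.*

The boundary treats the two sides of the graph differently. Three long paths that meet at a user give a flow problem, whereas three long paths that meet at a cache give an NP-hard one.

Section 3 presents the algorithm. Section 4 proves hardness on five types of obstructions, and Section 5 shows that these are the only causes of large defect. Section 6 shows that the problem is W[1]-hard in the defect and classifies the variants with unequal content sizes. It also determines when coding within contents can help, provided that each cache has a user of its own.

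Several ideas come from earlier work. Replacing edge constraints by vertex sums, and handling a few cycles by exact matching, are known from list edge multicoloring (Marcotte and Seymour, 1990; Marx, 2004). The algebraic method follows Lovász (1979) and Mulmuley et al. (1987), and we encode groups of caches by a matchgate in the sense of Valiant (2008). Our use of prices is inspired by the link between equilibria and unimodularity (Danilov et al., 2001; Baldwin and Klemperer, 2019).

## 2 Setup and Problem Definitions

A *network* is a bipartite graph $G=(\mathcal C,\mathcal U,\mathcal E)$ on caches $\mathcal C$ and users $\mathcal U$. A *subnetwork* is a subgraph, not necessarily induced, in which each vertex keeps its side. We write $N(X)$ for the set of neighbors of $X$ outside $X$, and $\mathrm{fen}$ for the feedback edge number. A user of degree 1 is *private*.

> **HomNC**
>
> **Input:** A network $G$, a catalog $\mathcal S$, non-negative integer capacities $\kappa(c)$ and demands $\delta_{us}$, and an integer $\ell$.
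>
> **Question:** Are there sets $X_s\subseteq\mathcal C$, for $s\in\mathcal S$, such that each cache $c$ lies in at most $\kappa(c)$ of them and $\sum_s\sum_{u\in N(X_s)}\delta_{us}\ge\ell$?

The double sum is the *value* of the allocation. In the notation of Ganian et al., $\delta_{us}$ is $w(u)p_{us}$ with denominators cleared. Let $C=|\mathcal C|$, $S=|\mathcal S|$, and $D=\sum\delta_{us}$, and let $|I|$ be the input length.

*Twins* are vertices on the same side with equal neighborhoods. Merging twins, and adding their capacities or demands, preserves the optimum. Distinct components can be solved separately.

**Stable classes.** A path is *bare* if its inner vertices have degree 2. To *shorten* it is to replace it by a path with two fewer edges. A class is *stable* if it is closed under subnetworks and, for some $L$, under shortening bare paths of length greater than $L$.

Classes closed under minors or topological minors are clearly stable. So is a class defined by forbidding finitely many subnetworks, each with at most $L-2$ edges. Indeed, a forbidden subnetwork of the shortened network misses an edge of the shortened path, and thus occurs in the original network.

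**Defect.** Let $G$ be connected and twin-free, and partition its caches into *bundles*. A user is *internal* if all its caches lie in one bundle, and *external* otherwise. The *ports* of an external user $u$ are the non-empty sets $N(u)\cap B$, where $B$ is a bundle. We say that $u$ is *below* $v$ if every port of $u$ is a port of $v$. This partially orders the external users, and we call the maximal ones *hubs*. The partition is *admissible* if:

- **(A1)** each external user is below exactly one hub, and the port sets of the users below a hub form a laminar family;
- **(A2)** each bundle is adjacent to at most two hubs.

The *skeleton* is the multigraph on the hubs with one edge for each bundle adjacent to two hubs. A bundle is *large* if it has at least two caches. The *cost* of the partition is the feedback edge number of the skeleton plus the number of caches in large bundles. The *defect* of $G$ is the minimum cost of an admissible partition. For a general network, merge twins and take the maximum over the components.

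For example, the defect is 0 for laminar networks and for trees in which each cache has at most two non-private users. It is at most 1 for cycles. A single bundle is always admissible, so bounded vertex cover number implies bounded defect.

**Obstructions.** We use three building blocks.

A *selector of order $n$* is a tree rooted at a user that has at least $n$ caches, all of degree 2.

A *connector* between two users is either a path of length at least 4, or a cache adjacent to both together with a private user of that cache.

A *gadget* rooted at a user $r$ is one of the following:

- a *fork*: an edge $rc$ and two paths $c\,u\,d$ and $c\,v\,e$;
- a *kite*: a cycle $r\,a\,v\,b$ with a pendant cache $e$ at $v$ and a pendant user $w$ at $a$;
- a *ring*: a cycle through $r$ with caches $c_1,\dots,c_m$ in order from $r$, where $m\ge3$.

A *gadget hanging at* a user $x$ is a gadget together with a path, possibly of length 0, from $x$ to its root. The path meets the gadget only in the root.

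The *obstructions of order $n$* are as follows.

1. **Spider:** a cache with $n$ pendant paths of length 2.
2. **Tripod:** a cache joined to the roots of three disjoint selectors of order $n$.
3. **Theta:** two users joined by $n$ otherwise disjoint connectors.
4. **Bouquet:** $n$ otherwise disjoint gadgets hanging at one user.
5. **Chain:** a path, the *spine*, with $n$ disjoint *ornaments*. Each ornament is one of:
   - (i) a gadget hanging at a user of the spine;
   - (ii) a pendant path of length 2 at a cache of the spine;
   - (iii) a path of length at least 4 between two users of the spine;
   - (iv) a one-cache connector between two users at distance 2 on the spine.

An ornament meets the spine only in its attachment vertices. The subpath of the spine between these is its *span*, and the spans in a chain must be disjoint.

## 3 Upper Bounds: Algorithms for Bounded Defect

We first recall a standard reduction to matching, based on Tutte's gadget.

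**Lemma 2.** *Consider linear equations in 0/1 variables with coefficients $\pm1$, where each variable occurs in one or two equations. In polynomial time, one can build a graph $H$ with an edge $e_x$ for each variable $x$ such that the solutions are exactly the vectors $([e_x\in P])_x$, for $P$ a perfect matching of $H$.*

*Proof.* Using $-x=(1-x)-1$, write each equation as "exactly $b$ of these $m$ literals are true". We may assume $0\le b\le m$. Represent the equation by $m$ vertices, one per literal, completely joined to $m-b$ further vertices. Exactly $b$ literal vertices must then be matched elsewhere.

Give each variable with one occurrence a second, positive occurrence at a new *free* vertex. Join the two occurrences of $x$ by a path of length 3 if their signs agree, and of length 2 otherwise. One edge of this path is used exactly when $x=1$; this is $e_x$. Finally, make the free vertices a clique, adding one more vertex to it if the total number of vertices is odd. ∎

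**Theorem 3.** *On networks of defect $k$, HomNC can be solved in randomized time $(D+|I|)^{O(1)}|I|^{O(k)}$ with one-sided error. For each fixed $k$, it has a randomized FPTAS.*

*Proof.* We may assume that $G$ is connected and twin-free, that $C\ge2$, that $\kappa(c)\le S$ for all $c$, and that every cache must be filled exactly. Find an admissible partition of cost $k$ by enumerating its large bundles. Let $F$ be a minimum feedback edge set of the skeleton.

For a hub $v$ and an adjacent bundle $B$, let $m_{vB}$ be the number of distinct contents stored in $N(v)\cap B$. This is $\kappa(c)$ if $B=\{c\}$. For large bundles we try all values, which gives at most $(S+1)^k$ guesses.

*The equations.* The 0/1 variable $x_{vBs}$ states that $X_s$ meets $N(v)\cap B$. If $B$ is a singleton with two hubs, we identify its two variables for $s$. For an external user $u$, let $y_{us}$ abbreviate a sum $y_{us1}+\dots+y_{usC}$ of new 0/1 variables.

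By (A1), the users below a hub $v$ form a tree rooted at $v$. For each such user $u$ and each $s$, impose

$$y_{us}=\sum_{u'\text{ child of }u}y_{u's}+\sum_B x_{vBs},\tag{1}$$

where $B$ ranges over the bundles adjacent to $u$ but to none of its children. Thus $y_{us}$ counts the ports of $u$ that hold $s$. For each hub $v$, impose

$$\sum_s y_{vs}=\sum_B m_{vB}.\tag{2}$$

For each singleton $B$ whose only hub is $v$, impose

$$\sum_s x_{vBs}=m_{vB}.\tag{3}$$

For a large bundle $B$ and a content $s$, let $x,x'$ be the variables at its hubs, with the constant 0 in place of a missing one. With four new variables, impose

$$x=\xi^{10}+\xi^{11},\qquad x'=\xi^{01}+\xi^{11},\qquad \xi^{10}+\xi^{01}+\xi^{*}=1.\tag{4}$$

For $ij\ne00$, these force $\xi^{ij}=1$ exactly when $(x,x')=(i,j)$. Every variable occurs in one or two equations.

A *realization* is a solution together with, for each large $B$ and each $s$, a set $X\subseteq B$ that meets the ports of $B$ as prescribed by $(x,x')$. It determines an allocation. Its *score* is $\sum\delta_{us}y_{us1}$, taken over the external users, plus the demand satisfied at internal users.

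Call a cache *tracked* if it lies in a large bundle or in a bundle of $F$. Call a realization *exact* if each tracked cache $c$ holds $\kappa(c)$ contents and $\sum_sx_{vBs}=m_{vB}$ holds for all large bundles.

An exact realization fills every cache exactly. Indeed, the caches covered neither by (3) nor by tracking form a forest in the skeleton. By (1) and (2), their errors $\sum_sx_{vBs}-m_{vB}$ sum to zero at each hub. Removing leaves one by one shows that all these errors vanish.

The score never exceeds the value. Conversely, each allocation that fills the caches exactly has, for the right guess, an exact realization whose score equals its value. It remains to maximize the score over exact realizations.

*The polynomial.* Take indeterminates $q$, $t_c$ for tracked caches, and $\tau_{vB}$ for large bundles. There are at most $2k$ besides $q$. For a large bundle $B$ with indeterminates $\tau,\tau'$, put

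$$f^{ij}_{Bs}=\tau^i\tau'^{\,j}\sum_X q^{g_s(X)}\prod_{c\in X}t_c.$$

Here $X\subseteq B$ ranges over the sets that meet the ports according to $(i,j)$, and $g_s(X)$ is the demand for $s$ of the internal users in $N(X)$. Label the graph $H$ of Lemma 2 as follows:

- the edge of $y_{us1}$ gets $q^{\delta_{us}}$;
- the edge of $x_{v\{c\}s}$ gets $q^{g_s(\{c\})}$, multiplied by $t_c$ if $c$ is tracked;
- the edge of $\xi^{ij}$ for $(B,s)$ gets $f^{ij}_{Bs}/f^{00}_{Bs}$;
- every other edge gets 1.

Multiply the label of each edge $e$ by a fresh indeterminate $\rho_e$. Let $\Phi$ be the Pfaffian of the resulting skew-symmetric matrix, multiplied by $\prod_{B,s}f^{00}_{Bs}$.

A perfect matching uses at most one of the three edges $\xi^{ij}$ of each pair $(B,s)$, so $\Phi$ is a polynomial. Its terms correspond to perfect matchings with compatible choices of the sets $X$. They do not cancel, since distinct matchings have distinct monomials in the $\rho_e$. Hence there is an exact realization of score $a$ if and only if

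$$q^a\prod t_c^{\kappa(c)}\prod\tau_{vB}^{m_{vB}}$$

has a non-zero coefficient in $\Phi$.

Substitute random values from $\{1,\dots,4|V(H)|\}$ for the $\rho_e$. By the Schwartz–Zippel lemma, a given non-zero coefficient survives with probability at least $7/8$. The degree is at most $D$ in $q$ and at most $S$ in each remaining indeterminate. We can thus interpolate $\Phi$ from $(D+1)(S+1)^{2k}$ Pfaffians at positive integer points. No $f^{00}_{Bs}$ vanishes at such a point, because it includes the term for $X=\emptyset$.

To recover an allocation, amplify the success probability and delete edges and summands one at a time while the optimal monomial survives.

For the FPTAS, set to zero the demands of users with no cache of positive capacity. The optimum is now at least the largest demand $\delta$. Round all demands down to multiples of $\varepsilon\delta/(|\mathcal U|S)$ and rescale. This loses at most an $\varepsilon$ fraction of the optimum and makes $D$ polynomial in $|I|/\varepsilon$. ∎

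In the *fractional relaxation*, cache $c$ stores a fraction $x_{cs}\in[0,1]$ of content $s$, and user $u$ gains $\delta_{us}\min\{1,\sum_{c\in N(u)}x_{cs}\}$. This models coding within each content (Shanmugam et al., 2013). Merging twins preserves its optimum as well.

**Corollary 4.** *On networks of defect 0, HomNC is solvable in deterministic polynomial time for arbitrary demands, and its optimum equals the fractional optimum.*

*Proof.* Only equations (1)–(3) are present, and nothing is tracked. Their solutions in $[0,1]$ describe the fractional allocations that fill all caches. The skeleton is a forest, so we can properly 2-color the hubs.

Write (1) as "right side minus left side equals 0" and negate (3). Then negate all equations belonging to the hubs of one color. Each variable now has one coefficient $+1$ and one coefficient $-1$. Maximizing the score is therefore a minimum-cost flow problem, which has an integral optimum. ∎

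## 4 Lower Bounds: Hardness on the Obstructions

Our reductions use prices to leave each content with exactly two useful placements.

Fix a network without isolated caches and a set of *marked* caches. Let $\mu(X)$ be the number of marked caches in $X$. A *packing* is a set of caches with pairwise disjoint neighborhoods. Given packings $A,A'$, put $M=N(A)\cap N(A')$ and $W=N(A)\cup N(A')$. A *candidate* is a packing $X$ with $M\subseteq N(X)\subseteq W$.

The pair $(A,A')$ is a *switch* if there is a user $z\in W\setminus M$ with the following property: each of $A,A'$ uniquely minimizes $\mu$ among the candidates that agree with it on whether $z$ is covered. The *vector* of the switch is $\mathbf 1_A-\mathbf 1_{A'}$.

The next lemma allows content sizes $\sigma_s$, in which case a capacity bounds the total size stored. Until Section 6, all sizes are 1.

**Lemma 5.** *Given switches $(A_s,A'_s)$, positive unary sizes $\sigma_s$, and $\beta\in\mathbb Z^{\mathcal C}$, one can construct in polynomial time a caching instance on $G$ with polynomially bounded demands that is a yes-instance if and only if some $\mathcal T\subseteq\mathcal S$ satisfies*

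$$\sum_{s\in\mathcal T}\sigma_s(\mathbf 1_{A_s}-\mathbf 1_{A'_s})=\beta.$$

*Proof.* Let $\Lambda=4|V(G)|$, and give each cache the price $\pi(c)=\Lambda\deg(c)+\mu(\{c\})>0$.

Consider one switch. Let $\theta$ be the $\mu$-value of its side that covers $z$ minus that of its other side. Assign demand $2\Lambda$ on $M$, $\Lambda+\theta$ at $z$, $\Lambda$ on the rest of $W$, and 0 elsewhere. The demand satisfied by a set $X$, minus the price of $X$, is

$$\varphi_s(X)=\Lambda\Big(|N(X)\cap M|+|N(X)\cap W|-\sum_{c\in X}\deg c\Big)+\theta[z\in N(X)]-\mu(X).$$

The expression in parentheses is at most $|M|$, with equality exactly for candidates. The remaining terms vary by less than $\Lambda$. By the choice of $\theta$, the maximizers of $\varphi_s$ are exactly $A_s$ and $A'_s$.

Multiply the demands for $s$ by $\sigma_s$, and set $\kappa=\beta+\sum_s\sigma_s\mathbf 1_{A'_s}$. If an entry is negative, no $\mathcal T$ exists and we output a no-instance. Otherwise, every feasible allocation has value

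$$\sum_s\sigma_s\varphi_s(X_s)+\pi\cdot\sum_s\sigma_s\mathbf 1_{X_s}\ \le\ \sum_s\sigma_s\varphi_s(A_s)+\pi\cdot\kappa=:\ell.$$

Equality holds if and only if each $X_s$ is $A_s$ or $A'_s$ and all caches are full. This is the required condition for $\mathcal T=\{s:X_s=A_s\}$. ∎

Caches of capacity 0 and users without demand can be deleted without leaving a stable class. Thus Theorem 1 also holds when capacities and user weights must be positive.

We obtain switches from *wires*. A wire is a set $Q$ of caches such that $Q\cup N(Q)$ induces a tree and each user has at most two neighbors in $Q$. It splits into two packings $A,A'$, one of which is empty if $|Q|=1$. By connectivity, these are the only candidates contained in $Q$.

A *stray* is a cache $c\notin Q$ with $N(c)\subseteq N(Q)$. Let $z$ have exactly one neighbor in $Q$. Then $(A,A')$ is a switch provided that:

> $(\ast)$ Every candidate containing a stray can be changed into a candidate with smaller $\mu$, without changing whether $z$ is covered.

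Stability is used only in the following lemma.

**Lemma 6.** *A stable class with obstructions of arbitrarily large order contains a sequence of obstructions of one type whose $n$-th member has order $n$ and can be built in time polynomial in $n$. In a theta of this sequence, all connectors are equal. In a chain, the spine ends in users, and the spans are at distance at least 6 from each other and from these ends.*

*Proof.* We may take $L$ to be even and at least 20. Fix a type that occurs with unbounded order. For spiders, there is nothing to prove.

In a theta or bouquet, shorten each connector or hanging gadget to bounded size. One of the finitely many resulting shapes occurs arbitrarily often. Delete all others.

A large selector contains either a long path from its root, or a path from its root to a user with many pendant paths of length 2. In the second case, shorten the initial path to length at most $L$. This leaves finitely many shapes of tripods, and one of them occurs with unbounded order.

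In a chain, shorten the ornaments and spans to bounded size, and choose a shape that occurs arbitrarily often. Keep every $L$-th ornament of this shape, omitting the first and last $L$. Delete the parts of all other ornaments that lie off the spine. The gaps between spans are now bare paths of even length at least $L$, and we shorten them to length $L$. Cut the spine at the users at distance 6 or 7 beyond the outer spans.

In each case, the result is determined by a fixed shape and its order, and smaller orders are subnetworks of larger ones. ∎

We reduce from the following NP-hard problem (Garey and Johnson, 1979).

> **3-Dimensional Matching (3DM)**
>
> **Input:** Three disjoint sets of $p$ elements, and $t\ge p$ triples, each with one element from each set.
>
> **Question:** Do some $p$ triples cover all elements?

**Theorem 7.** *If a stable class contains obstructions of arbitrarily large order, then HomNC on it is NP-hard, even for polynomially bounded integer demands.*

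*Proof.* We use the sequence of Lemma 6 and apply Lemma 5.

For a cache $j$ of a selector, let $\mathbf t_j$ have alternating entries $+1,-1,\dots$ on the caches of the path from the root to $j$, and zeros elsewhere. Ordering the caches by depth shows that these vectors are linearly independent.

**Case 1: spiders.** This is Theorem 12 of Ganian et al. (2025), whose demands are 0 or 1 after scaling.

**Case 2: tripods.** Assign the elements of the three sets to distinct caches of the three selectors, respectively. For a triple $(i,j,k)$, take the wire formed by the center $c$ and the paths to $i,j,k$. The network is a tree without pendant caches, so there are no strays.

The vector of this wire is $\mathbf t_i+\mathbf t_j+\mathbf t_k-\mathbf 1_{\{c\}}$. Let $\beta$ be the sum of $\mathbf t_j$ over all elements $j$, minus $p\mathbf 1_{\{c\}}$. By linear independence, the vectors of a set of triples sum to $\beta$ exactly when it covers each element once.

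**Case 3: thetas.** Take $3p$ connectors between users $h$ and $h'$. Trim $p$ of them to pendant paths of length 2 at $h$, and another $p$ to such paths at $h'$. Assign the three sets to the paths at $h$, the remaining connectors, and the paths at $h'$.

The caches of the three pieces of a triple form a wire. There are no strays, as every other cache has a user that belongs only to its own piece. Orient each wire so that its pendant-path cache at $h$ has sign $+$. Since the connectors are equal, each element contributes a fixed non-zero vector, and these vectors have disjoint supports. Take $\beta$ to be their sum.

**Case 4: bouquets and chains.** We first reformulate 3DM. We are given Boolean variables, each with two positive and two negative occurrences. The occurrences are partitioned into groups, and we ask for an assignment with exactly $n_j$ true occurrences in each group $j$.

To encode 3DM, introduce variables $x_T,y_T$ for each triple $T$. The group $\{\neg x_T,y_T\}$, with number 1, forces $x_T=y_T$. Put the three remaining positive occurrences into the groups of the three elements of $T$, each with number 1. Put all remaining negative occurrences into one group with number $3(t-p)$. The valid assignments correspond to the solutions of 3DM.

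*The network.* We need a selector rooted at a user $o$, with a cache for each group, and a gadget $\Gamma_i$ for each variable $i$. In a bouquet, $o$ is the common user, and we trim surplus hanging gadgets to paths of length 2. In a chain, the selector is an initial part of the spine, with its ornaments removed.

Each later ornament of a chain supplies a gadget. Type (i) contains one. Type (ii) gives a fork with $r,c,u,d$ in this order on the spine. Type (iii) gives a ring rooted at its first attachment. Type (iv) gives a kite with $r,b,v,e$ in this order on the spine. Number these gadgets along the spine.

Let $P_i$ be the path from $o$ to the root of $\Gamma_i$, which in a chain follows the spine past the earlier ornaments. In both networks, $P_i$ contains no cache of $\Gamma_{i'}$ for $i'\ge i$.

*The wires.* Each gadget has four *local sets* and some marked caches:

| Gadget | First two sets | Last two sets | Marked |
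|---|---|---|---|
| fork | $\{c\},\ \{c,e\}$ | $\{c,d\},\ \{c,d,e\}$ | $d,e$ |
| kite | $\{a\},\ \{a,e\}$ | $\{b\},\ \{b,e\}$ | $b,e$ |
| ring | $\{c_1\},\ \{c_1,c_2\}$ | $\{c_3,\dots,c_m\},\ \{c_2,\dots,c_m\}$ | $c_1$ |

A local set of $\Gamma_i$, the caches of $P_i$, and the caches of the selector path to $j$ form a wire $Q$. Let $z$ be the child of $j$.

We verify $(\ast)$. A stray of degree at least 2 is the only cache outside $Q$ on some cycle. The only cycles are the rings and the 4-cycles of kites. The cache $a$ of a kite is never a stray, because of its private user. This leaves three possibilities.

- The stray is a pendant cache $d$ or $e$. Its user is not in $M$, so remove the stray from the candidate.
- The stray is the cache $b$ of a kite with $a\in Q$. Replace $b$ by $a$.
- The stray is the only cache of a ring outside $Q$. Then this ring is $\Gamma_i$. Its $m-2$ users not adjacent to the stray lie in $M$, and the candidate must cover them in pairs by ring caches. So $m$ is even, the stray is $c_1$, and the candidate contains $c_1,c_3,\dots,c_{m-1}$. Replace these by $c_2,c_4,\dots,c_m$.

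Each change lowers $\mu$ and does not affect $z$. Hence $Q$ gives a switch. Suitably oriented, its vector is $\mathbf t_j+\omega_i$ plus a *local vector* supported on the local set. Here $\omega_i$ is supported on $P_i$, and neither it nor the local vector depends on $j$.

*The reduction.* The first two local sets differ in one cache, and the last two differ in the same cache. Let $h_i$ be its unit vector. The four local vectors can then be written as $g_i,\ g_i+h_i,\ g'_i,\ g'_i+h_i$, where $g_i,g'_i,h_i$ are linearly independent. Exactly two subsets of them sum to $g_i+g'_i+h_i$: the *positive pair* $\{g_i,g'_i+h_i\}$ and the *negative pair* $\{g_i+h_i,g'_i\}$.

Assign these pairs to the positive and negative occurrences of variable $i$. Create one content per occurrence, whose wire leads to the cache of its group. Set

$$\beta=\sum_jn_j\mathbf t_j+\sum_i(2\omega_i+g_i+g'_i+h_i).$$

The vectors of the true occurrences of a valid assignment sum to $\beta$.

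Conversely, suppose that the vectors of $\mathcal T$ sum to $\beta$. We show by downward induction on $i$ that $\mathcal T$ selects precisely the positive or the negative pair of $\Gamma_i$. Restrict the equation to the caches of $\Gamma_i$. Earlier gadgets contribute nothing there. Each later gadget contributes $2\omega_{i'}$ to both sides. So the selected local vectors sum to $g_i+g'_i+h_i$, as claimed.

Thus $\mathcal T$ defines an assignment. Restricting the equation to the selector shows that each group $j$ has exactly $n_j$ true occurrences. ∎

## 5 Structure: Linking the Two Bounds

**Theorem 8.** *For every $n$ there is a $k$ such that each network with no obstruction of order $n$ as a subnetwork has defect at most $k$.*

Let $G$ be such a network. We may assume that it is connected and twin-free. In this section, *bounded* means bounded by a function of $n$, and *many* means sufficiently many in terms of $n$.

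We use Menger's theorem and three standard facts.

- **Sunflower lemma.** Among many sets of bounded size, there are many whose pairwise intersections all equal one set, the kernel.
- **Erdős–Pósa theorem.** A graph without many disjoint cycles has a feedback vertex set of bounded size.
- **Star–comb lemma.** Let a tree $T$ have many chosen vertices. Then many components of $T-x$ contain chosen vertices, for some vertex $x$, or many components of $T-E(P)$ do, for some path $P$.

**Lemma 9.** *Caches have bounded degree, and any two users have boundedly many common caches.*

*Proof.* A maximal matching between $N(c)$ and $\mathcal C\setminus\{c\}$ has fewer than $n$ edges, as there is no spider. All caches of an unmatched user of $N(c)$, other than $c$, are matched. Since $G$ is twin-free, there are at most $2^n$ such users.

For users $h,h'$, apply the same argument to a maximal matching between their common caches and $\mathcal U\setminus\{h,h'\}$. Here $n$ edges would give a theta. ∎

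Adding a pendant cache at the root turns a fork into a *claw* and a kite into a *long kite*. A long kite is symmetric in $r$ and $v$. A *core* is a claw, a long kite, or a ring.

**Observation 10.** *For each user $x$ of a core, the core contains a gadget rooted at $x$ that avoids any pendant cache at $x$. A core together with a path that starts at a user $x$ and meets the core only in its last vertex contains a gadget hanging at $x$.*

*Proof.* The first statement is immediate, except for the user $w$ of a long kite, which is the root of a fork with center $a$. This also gives the second statement when the path ends in a user. If it ends in a pendant cache, extend it by one edge. Any other cache of a core is the center of a fork rooted at the preceding user of the path. ∎

**Lemma 11.** *$G$ does not contain many disjoint cores.*

*Proof.* Suppose that it does. Take a spanning tree $T$ of $G$ that contains a spanning tree of each core. Choose one vertex per core and apply the star–comb lemma.

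In the first outcome, many components of $T-x$ contain an entire core. We get a spider if $x$ is a cache. If $x$ is a user, we get a bouquet by Observation 10.

In the second outcome, keep one core for each of the many components of $T-E(P)$. Suppose that many of these cores avoid $P$. Each lies in its component and is joined to $P$ within it, so it gives an ornament of type (i) or (ii). This yields a chain.

Otherwise, many cores meet $P$. Each does so in a subpath $J$ whose edges belong to the core. Reroute $P$ so that each $J$ is a shortest path in its core. We find an ornament in each core, attached within $J$.

If $J$ consists of a user, possibly with its pendant cache, we get type (i). If $J$ is a pendant cache alone, we get type (ii). In the remaining situations we distinguish the three cores.

- *Claw.* Here $J$ contains the center and misses one of the three legs. This gives type (ii).
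- *Ring.* The arc complementary to $J$ has length at least 3. It gives type (ii) if an end of $J$ is a cache, and type (iii) otherwise.
- *Long kite.* If $J$ contains both $r$ and $v$, route it through $b$. Then $a$ and $w$ give type (iv). Otherwise, $J$ contains $a$ or $b$, and by symmetry it avoids $v$ and $e$. This gives type (ii).

Again we obtain a chain, a contradiction. ∎

Call a cache *critical* if it lies in a core with exactly three users and is adjacent in $G$ to all three. Let $Y$ be the set of critical caches.

**Lemma 12.** *The set $Y$ is bounded. A cache outside $Y$ has at most two non-private users. If both caches $a,b$ of a 4-cycle lie outside $Y$, then one of its users has neighborhood $\{a,b\}$.*

*Proof.* Suppose that there are many critical caches, and choose a witnessing core for each. These cores have at most seven vertices, and each vertex set is chosen at most four times. So many of them form a sunflower with some kernel $K$.

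By Lemma 9, $K$ has at most one user. By the same lemma, after discarding boundedly many cores, no cache of $K$ has a neighbor outside $K$ in a remaining core. If $K$ has no user, it is therefore empty, contrary to Lemma 11. If $K$ has a user $h$, its caches are pendant at $h$ in every core. Observation 10 then gives a bouquet.

Next, let $c$ have three non-private users $u_1,u_2,u_3$. The sets $N(u_i)\setminus\{c\}$ are distinct and non-empty. If they have distinct representatives, then $c$ is the center of a claw. Otherwise, by Hall's theorem, they have the form $\{x\},\{y\},\{x,y\}$, and $c$ lies on a 6-cycle through the three users. In both cases, $c\in Y$.

Finally, suppose that both users of a 4-cycle have a cache other than $a,b$. As the users are not twins, these caches can be chosen distinct. As $a,b$ are not twins, one of them has a third user. This gives a long kite, so $a$ or $b$ is critical. ∎

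Call the user with neighborhood $\{a,b\}$ in Lemma 12 *nested*. The other user of its 4-cycle has degree at least 3, and so is not nested. Let $R$ be obtained from $G$ by deleting all private and nested users. Then $R$ is connected, and $R-Y$ has no 4-cycle. In $R$, non-critical caches have degree at most 2, and the two caches of a nested user are leaves with the same neighbor.

**Lemma 13.** *$\mathrm{fen}(R)$ is bounded.*

*Proof.* By Lemmas 9 and 12, it suffices to consider $R'=R-Y$. All its cycles are rings. By Lemma 11, it has a feedback vertex set $F$ of bounded size. We have

$$\mathrm{fen}(R')\le|F|^2+\sum_T\max\{0,e(T,F)-1\},$$

where $T$ ranges over the components of $R'-F$ and $e(T,F)$ counts the edges between $T$ and $F$.

Suppose that the sum is large. We claim that $R'$ has many cycles that are disjoint except for one common vertex, or many internally disjoint paths between two vertices. If many components send at least two edges to $F$, this follows from the pigeonhole principle. Otherwise, one component contains many neighbors of some $f\in F$, and we apply the star–comb lemma to them. Its first outcome gives paths to $f$. In the second, pairing consecutive components along $P$ gives cycles through $f$.

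The common vertices have large degree, so they are users by Lemma 9. The cycles form a bouquet. Among the paths, at most one has length 2, so they contain a theta. ∎

The next lemma supplies the bundles. Given a network and a set $Z$ of users, call a vertex set $J$ *thin* if it is connected, avoids $Z$, and satisfies $|N(J)|\le2$.

**Lemma 14.** *Suppose that no cache has three paths to $Z$ that are disjoint except for that cache. Then the maximal thin sets are pairwise disjoint and non-adjacent, and they cover all caches.*

*Proof.* By Menger's theorem, each cache is separated from $Z$ by at most two other vertices. Its component after deleting them is thin.

Let $J,J'$ be thin sets that intersect or are adjacent, with neither containing the other. By connectivity, $J'$ contains a vertex of $N(J)$, and $J$ contains a vertex of $N(J')$. Hence $|N(J\cup J')|\le1+1$, so $J\cup J'$ is thin. ∎

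*Proof of Theorem 8.* We first isolate a bounded part $G_0$ of $G$ that contains $Y$. If $Y$ is empty, let $G_0$ be empty and go to Step 3.

**Step 1: removing pendant trees.** Let $Y^+=Y\cup N_R(Y)$. Obtain $H$ from $R$ by repeatedly deleting leaves outside $Y^+$. Then $H$ is connected, has boundedly many leaves, and has bounded feedback edge number.

Call a vertex of $H$ a *corner* if it lies in $Y^+$ or has degree at least 3 in $H$. It follows that $H$ is the union of boundedly many *threads*: paths or cycles whose ends are corners and whose inner vertices are not.

Every cache of $H$ has all its $R$-neighbors in $H$. So the deleted trees are attached at users. For a user $u$ of $H$, let $T_u$ be the tree formed by $u$ and the trees attached at $u$. Let $G_u$ consist of $T_u$ and the private and nested users of its caches. Call $u$ *rich* if $G_u$ contains a selector of order $n$ rooted at $u$.

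If $u$ is not rich, then $G_u$ is bounded. To see this, add to each leaf cache of $T_u$ its private user, if it has one, and delete the other leaf caches. The result is a selector, so it has fewer than $n$ caches and at most $n$ users. Each deleted cache either has degree 1 in $G$ or is adjacent to a nested user. As $G$ is twin-free, each user has at most one cache of degree 1, and at most one of the two caches of a nested user was deleted. So $G_u$ has fewer than $3n$ caches, and Lemma 9 bounds the number of its users.

**Step 2: choosing terminals.** On each thread of length at least $4n+6$, make the first and last inner users *terminals*. Delete the vertices between them, along with the private users and sets $G_u$ attached to these vertices. Make every remaining rich user a terminal too. Delete $G_u-u$ for every terminal $u$, and call the result $G_0$.

The network $G_0$ is bounded and contains $Y$. Only terminals have neighbors outside it. The terminals are roots of pairwise disjoint selectors of order $n$ that otherwise avoid $G_0$: on a long thread, take the $2n$ edges leading inward from each of its two terminals.

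Three paths in $G_0$ from a cache to the terminals, disjoint except for that cache, would thus extend to a tripod. So Lemma 14 applies to $G_0$, with $Z$ the set of terminals.

**Step 3: the partition.** Take as bundles the non-empty cache sets of the maximal thin sets of $G_0$, and a singleton for every cache outside $G_0$.

Each bundle is adjacent to at most two external users. Outside $G_0$, this holds by Lemma 12. For a maximal thin set $J$, every user in $J$ is internal by Lemma 14, and $|N(J)|\le2$. This gives (A2).

If $u$ is strictly below $v$, then $u$ and $v$ are the only external users adjacent to any bundle of $u$. So $v$ is the only user strictly above $u$, and $u$ shares no port with a third user. This gives (A1).

All large bundles lie in $G_0$, and only boundedly many skeleton edges come from $G_0$. Every other skeleton edge is a cache outside $G_0$ with two hubs. Neither hub is nested, because a nested user of such a cache is below the other user of its 4-cycle. After subdivision, these edges therefore form a subgraph of $R$. By Lemma 13, the cost is bounded. ∎

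*Proof of Theorem 1.* Part 1 is Theorem 3. A class of unbounded defect that is closed under subnetworks contains obstructions of arbitrarily large order, by Theorem 8. Part 2 now follows from Theorem 7. ∎

## 6 Limits, Generalizations, and Conclusion

Theorem 7 needs some hypothesis beyond closure under subnetworks. Consider the subnetworks of thetas with $n\ge2$ paths of length $2^n$. This class contains obstructions of every order, but the defect of each member is logarithmic in its size. So Theorem 3 runs in quasi-polynomial time on it for polynomially bounded demands.

The running time in Theorem 3 is also hard to improve.

**Theorem 15.** *HomNC is W[1]-hard parameterized by the defect, even for polynomially bounded demands. Moreover, finding a maximum-weight perfect matching with a prescribed number of red edges in a bipartite graph, with binary weights, reduces to HomNC with binary demands on networks of defect at most 1.*

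*Proof.* Use the network of Case 3 of Theorem 7, with $k$ connectors that are paths of length 4. Singleton bundles show that its defect is at most $k-1$. View an edge $ii'$ of color $j$ in a bipartite graph as the triple $(i,j,i')$. In $\beta$, multiply the vector of connector $j$ by the required number of edges of color $j$. This encodes perfect matching with prescribed counts for $k$ colors.

Lassota and Ligthart (2025, Theorem 4) show that it is W[1]-hard in $h$ to decide whether a disjoint union of even cycles has a perfect matching meeting $h$ given edge sets in prescribed numbers of edges. Replacing each edge by a path of length $2h+1$ lets us make these sets disjoint. The remaining edges form one more color, whose count is determined. This proves the first claim.

For the second, take $k=2$ and non-negative weights. Multiply all demands by a number exceeding the total weight. Then add the weight of each edge $ii'$ to the demand for its content at the private user of path $i$. That user is covered by exactly the side of the switch that selects the edge. So the weights break ties among the allocations that encode valid matchings. ∎

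We know of no polynomial-time algorithm for this weighted matching problem, even a randomized one. Next, we prove a converse to Corollary 4.

**Theorem 16.** *Suppose that every cache of $G$ has a private user. The fractional and integral optima agree for all catalogs, demands, and non-negative capacities if and only if $G$ has defect 0.*

*Proof.* One direction is Corollary 4. For the other, let $G$ be connected, twin-free, and of positive defect. Two users *cross* if their neighborhoods intersect and are incomparable. We first choose a list of pairs $(A,A')$ of cache sets.

Suppose that crossing users $u,v$ have a common cache $c_2$ that does not separate them. Choose $c_1\in N(u)\setminus N(v)$ and $c_3\in N(v)\setminus N(u)$. Take a path avoiding $c_2$ with caches $c_3,\dots,c_m,c_{m+1}=c_1$. Use the pairs $(\{c_1,c_3\},\{c_2\})$, $(\{c_2\},\emptyset)$, and $(\{c_i\},\{c_{i+1}\})$ for $3\le i\le m$.

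Otherwise, crossing users share exactly one cache, and no neighborhood contains both of theirs. For singleton bundles, (A1) then holds and every skeleton edge is a bridge. So (A2) fails: some cache $c$ has three hubs, which pairwise share only $c$. Choose another cache $d_i$ of each. Use the pair $(\{c\},\emptyset)$ and the three pairs $(\{c\},\{d_i,d_j\})$.

In both cases, the vectors $\mathbf 1_A-\mathbf 1_{A'}$ are linearly independent, and their sum has even entries. For each pair, $A\cup A'$ is connected by a set $M$ of at most two users, each with exactly one cache in $A$ and one in $A'$. Create a content with demand 2 on $M$, and demand $5-|N(c)\cap M|$ at the private user of each $c\in A\cup A'$.

Charge a price of 5 per unit of storage. Storing this content outside $A\cup A'$ causes a strict loss. Within $A\cup A'$, its profit is $\sum_{u\in M}(2\min\{1,x_u\}-x_u)$, where $x_u$ is the total fraction that $u$ sees. So its most profitable placements form the segment from $\mathbf 1_{A'}$ to $\mathbf 1_A$.

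Let $\kappa$ be the sum of the midpoints of these segments, which is an integer vector. The upper bound from the proof of Lemma 5 is attained by the midpoints. By linear independence, no other allocation attains it. Hence the integral optimum is smaller. ∎

Finally, consider unequal content sizes. With binary sizes, the problem is NP-hard on a single edge (Ganian et al., 2025, Theorem 10). The variant HetNC-U with unary sizes has the following classification.

**Theorem 17.** *Let $\mathcal G$ be closed under subnetworks. If the number of caches per component is bounded, HetNC-U on $\mathcal G$ is solvable in polynomial time. Otherwise, it is NP-hard.*

*Proof.* The first claim follows from the XP algorithm for the number of caches (Ganian et al., 2025, Theorem 3). For the second, consider minimal trees containing all caches of a component. A large such tree has a long path or a vertex of large degree. So $\mathcal G$ contains all paths, all stars centered at a user, or all spiders. The last two cases are hard by Theorems 8 and 12 of Ganian et al.

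View a path as two selectors with a common root, and reduce from 3DM. Assign the triples to caches on the left. Assign the elements and an extra symbol $\star$ to caches on the right. The wire from $T$ to $x$ has no strays, and its vector is $\mathbf t_T-\mathbf t_x$.

For each triple $T$, create contents of size 1 from $T$ to each of its elements, and one of size 3 from $T$ to $\star$. Apply Lemma 5 with

$$\beta=3\sum_T\mathbf t_T-\sum_{x\ne\star}\mathbf t_x-3(t-p)\mathbf t_\star.$$

By linear independence, a solution selects, for each triple, either its large content or all three small ones. It also selects each element exactly once. These solutions correspond to those of 3DM. ∎

Three questions remain. The first is whether Theorem 3 can be derandomized. The second is whether bounded defect allows exact polynomial-time algorithms for binary demands; by Theorem 15, this would solve weighted exact matching in bipartite graphs. The third is whether the dichotomy has an analogue for classes that are closed only under induced subnetworks.
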